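# THE LIMITS OF DATA REDUCTION BY COEFFICIENT SUMS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Spline, series and characteristic function estimators replace a sample of size $N$ by sums of fixed functions of the observations. We ask how small such a summary can be when the functions and the subsequent estimator are unrestricted. Our results cover every $B$-bit summary whose updates commute, for bounded densities that are bounded away from zero. Hellinger distances between laws of the summary are dominated by a single quadratic form, that of about $B$ noisy linear coefficients together with about $B$ raw observations. A converse holds on finite sample spaces. Up to logarithmic factors, we obtain the minimax risk as a function of $N$ and $B$ for solid classes of spline wavelet expansions, smooth densities with one jump, ridge densities, and the location of a jump or cusp. Locating a jump at the full-sample rate takes nearly $N$ bits, whereas $O(\log N)$ bits give that rate within a logarithm if the updates need not commute.

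## 1. INTRODUCTION

Many density estimators use the data only through sums $\sum_n\phi_k(X_n)$. Such sums can be updated as observations arrive, computed on separate machines and then added. Cui, Kirkby, and Nguyen (2020) emphasize this advantage for their bi-orthogonal estimator, which keeps about $N^{1/(2p+3)}$ coefficients in a B-spline basis of degree $p$. They recommend it for the large samples and peaked densities of high-frequency finance, and they leave open the best choice of basis functions and the extension to higher dimensions. Kirkby, Leitao, and Nguyen (2023) survey later work. The same reduction, followed by nonlinear fitting, underlies compressive learning (Gribonval, Blanchard, Keriven, and Traonmilin, 2021) and peak location from sketches of photon arrival times (Sheehan, Tachella, and Davies, 2021).

These works analyze particular functions $\phi_k$. How much reduction is possible with the best functions and the best estimator? A linear estimator handles a jump poorly, but this does not settle the question. A nonlinear estimator can extract more from the same sums, and irregular functions $\phi_k$ can hide information in their low-order digits.

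Existing lower bounds address different constraints. The memory bounds of Zhang and Simon (2022) and Quan and Lin (2022) are of the order needed to describe the estimate. Barnes, Han, and Özgür (2020) and Acharya, Canonne, Singh, and Tyagi (2021) restrict the number of bits per observation, which ceases to matter once it is a large multiple of $\log N$. Bounds for general streaming algorithms (Shamir, 2014; Braverman et al., 2024) cannot give our result on jumps, because that result is false for such algorithms. Linear sketches and streaming algorithms have been compared on worst-case inputs by Feldman et al. (2010), Li, Nguyen, and Woodruff (2014), and Kallaugher and Price (2020).

The contributions of this article are the following. All of them concern bounded densities with a positive lower bound.

1. We prove an information inequality for all summaries with commuting updates, on an arbitrary standard Borel space and without smoothness assumptions. On finite spaces we prove a converse. Together they give a variational formula for the minimax error of any finite family, up to factors logarithmic in $N$ and in the sizes of the space and the family.

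2. We determine the minimax risk, up to logarithms, in the problems of Table 1 and for general solid coefficient classes. A single jump raises the necessary size from $N^{1/(2p+3)}$ to $N^{(2p+1)/(2p+3)}$ when the smoothness is $s=p+1$. For ridge densities in dimension $d\ge 2s+1$, no polynomial reduction preserves the full-sample rate.

**TABLE 1.** Bits needed to attain the full-sample minimax rate, up to logarithms

| Problem | To store the estimate | For a commutative summary |
|---|---|---|
| Location of a singularity of order $0\le\beta<1/2$ | $1$ | $N^{1/(1+2\beta)}$ |
| Density of smoothness $s$ with one jump | $N^{1/(2s+1)}$ | $N^{\max(1,\,2s-1)/(2s+1)}$ |
| Ridge density of smoothness $s$ in dimension $d$ | $N^{1/(2s+1)}$ | $N^{\min(d,\,2s+1)/(2s+1)}$ |

Sections 1.1 and 1.2 define the setting. Section 2 contains the general theory, Section 3 treats the location of a singularity, and Section 4 treats the mean integrated squared error (MISE). Section 5 concludes. All proofs are in the Appendix.

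### 1.1. Commutative Summaries

Let $(\mathcal X,\mu)$ be a standard Borel probability space. Let $X_1,\dots,X_N$, $N\ge2$, be i.i.d. with $\mu$-density $f$.

**DEFINITION 1.** *A commutative summary of size $B\ge1$ consists of a set $\mathcal T$ with at most $2^B$ elements, a state $t_0\in\mathcal T$, and maps $U_{n,x}:\mathcal T\to\mathcal T$ such that*
$$U_{n,x}U_{n',x'}=U_{n',x'}U_{n,x}\qquad(n\ne n',\ x,x'\in\mathcal X).$$
*The maps are measurable in $x$ and may depend on a random seed $\omega$ independent of the data. The value of the summary is $T=U_{N,X_N}\cdots U_{1,X_1}t_0$, and $Q_f$ denotes the law of $(\omega,T)$.*

An estimator is any measurable function of $(\omega,T)$. The seed is not charged to $B$.

Any $K$ sums of functions bounded by a power of $N$ form such a summary, with $B=O(K\log N)$: round the summands to a fixed negative power of $N$, and add them modulo a large integer. The definition also covers modular checksums, maxima, minima and subsamples. It excludes procedures that choose what to record from the data seen so far.

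### 1.2. B-spline Projection and Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. The Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ satisfies $H^2/2\le\mathrm{TV}\le H$. Constants $C,c_1,\dots$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of each statement. We write $a\approx b$ if $a/b$ and $b/a$ are at most a fixed power of $\log N$ for large $N$.

For $s>0$ and $r=\lceil s\rceil-1$, the $C^s$ norm of $g$ is $\max_{j\le r}\|g^{(j)}\|_\infty$ plus the Hölder constant of order $s-r$ of $g^{(r)}$.

Let $V_D$ be the space of splines of degree $p\ge s-1$ on $D$ equal cells of a unit interval, and let $P_D$ be the orthogonal projector onto it. The bi-orthogonal estimator $\bar f_D$ is $P_D$ applied to the empirical measure. We use the following facts (Schumaker, 2007; Shadrin, 2001), which also hold for tensor products.

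- The projector $P_D$ is bounded in the uniform norm, uniformly in $D$.
- There are uniformly bounded local quasi-interpolants onto $V_D$ that reproduce polynomials of degree $p$. In particular, $\|g-P_Dg\|_\infty\lesssim D^{-s}$ on $C^s$ balls.
- An orthonormal basis $\Phi$ of $V_D$ satisfies $|\Phi(x)|^2\lesssim\dim V_D$.

## 2. THE INFORMATION IN A COMMUTATIVE SUMMARY

**Assumption 1.** A constant $c\in(0,1)$ is fixed, and all densities satisfy $c\le f\le1/c$.

### 2.1. An Information Inequality

For a bounded random function $h$, put
$$\lambda(h)=\sup_{\|v\|=1}\mathbb E\langle h,v\rangle^2,\qquad \kappa(h)=\sup_x\mathbb E\,h(x)^2 .$$

**THEOREM 2.1.** *For every commutative summary of size $B$ there is an operator $J$ on $L^2(\mu)$, with $0\preceq J\preceq\frac{N}{4c}I$, such that:*

*(i) for all $f,g$ satisfying Assumption 1,*
$$H^2(Q_f,Q_g)\le\langle f-g,\,J(f-g)\rangle;\tag{1}$$

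*(ii) for every bounded random function $h$,*
$$\mathbb E\langle h,Jh\rangle\le12c^{-2}B\,\{N\lambda(h)+\kappa(h)\log 2N\}.\tag{2}$$

**Proof.** See Appendix. ■

**Remark 1.** At a single density, trace bounds for the Fisher information of a $B$-bit statistic are known (Barnes et al., 2020). For a general statistic, the informative directions can change with the density. The new point is that commutativity makes one operator serve for all densities. Thus (2) applies to $h=f-g$ with both $f$ and $g$ random.

**Remark 2.** The lower bound in Assumption 1 is essential. The rounded sample maximum is a commutative summary of size $O(\log N)$, and it estimates the endpoint of a uniform law at rate $1/N$.

### 2.2. Coefficients and Raw Observations

A *design of size $K$* for $N$ observations is a pair consisting of an operator $A$ and a function $w$ with
$$0\preceq A\preceq I,\quad\operatorname{tr}A\le K,\qquad 0\le w\le1,\quad N\int w\,d\mu\le K.$$
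Put $\|h\|_{A,w}^2=\langle h,Ah\rangle+\int wh^2\,d\mu$. The first term describes $K$ orthonormal coefficients, possibly chosen at random, each known up to sampling noise. The second describes a subsample in which an observation at $x$ is kept with probability $w(x)$.

**THEOREM 2.2.** *Let Assumption 1 hold.*

*(i) For every commutative summary of size $B$ there is a design of size $12c^{-2}B\log2N$ such that, for all $f,g$,*
$$H^2(Q_f,Q_g)\le10c^{-1}N\,\|f-g\|_{A,w}^2.\tag{3}$$

*(ii) Conversely, let $\mu$ be uniform on $M$ points. For every design of size $K\ge1$ there is a commutative summary of size $CK\log^2(MN)$ such that $\mathrm{TV}(Q_f,Q_g)\ge c_1$ whenever $N\|f-g\|^2_{A,w}\ge1$. The constants $C$ and $c_1>0$ depend only on $c$.*

**Proof.** See Appendix. ■

The proof of (ii) uses only means and variances of linear statistics. For separating pairs of densities, arithmetic encodings therefore gain no more than logarithmic factors.

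Now let $\mathcal F$ be a finite family of densities with a pseudometric $\rho$. Let $e(N,B)$ be the least $\varepsilon$ for which some commutative summary of size $B$ admits an $\mathcal F$-valued estimator with $\max_f\mathbb P_f\{\rho(\hat f,f)>\varepsilon\}\le1/5$. In the spirit of Donoho and Liu (1991), define the modulus
$$\Omega(N,K)=\min_{(A,w)}\max\{\rho(f,g):\ f,g\in\mathcal F,\ N\|f-g\|_{A,w}^2<1\},$$
where the minimum is over designs of size $K$ for $N$ observations.

**COROLLARY 2.3.** *Let $\mu$ be uniform on $M$ points, let $\mathcal F$ satisfy Assumption 1, and put $L=\log(MN|\mathcal F|)$. For $B,K\ge1$,*
$$e(N,B)\ge\tfrac12\Omega(\lceil40N/c\rceil,\,CB\log N),\qquad e(\lceil CL\rceil N,\,CKL^3)\le\Omega(N,K).$$

**Proof.** See Appendix. ■

## 3. LOCATING A JUMP OR A PEAK

Let $\mathcal X=\mathbb R/\mathbb Z$, with Lebesgue measure and arc distance $\rho$. Let $f_\tau=f_0(\cdot-\tau)$, where $f_0$ is known.

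**Assumption 2.** The density $f_0$ satisfies Assumption 1. For some $0\le\beta<1/2$, its Fourier coefficients satisfy $|\widehat{f_0}(k)|\asymp|k|^{-1-\beta}$ for $k\ne0$.

The sawtooth $f_0(x)=3/4+x/2$, $0\le x<1$, has $\beta=0$. The density proportional to $2-|\sin\pi x|^\beta$ has a cusp-shaped peak of order $\beta>0$. The full-sample rate for $\tau$ is $N^{-1/(1+2\beta)}$ (Ibragimov and Has'minskii, 1981).

**THEOREM 3.1.** *Let Assumption 2 hold.*

*(i) For $\log^3N\le B\le N$, the minimax risk over commutative summaries of size $B$ satisfies*
$$\inf\sup_\tau\mathbb E\,\rho(\hat\tau,\tau)\approx(NB^{1-2\beta})^{-1/2}+N^{-1/(1+2\beta)}.\tag{4}$$
*It is attained, up to logarithms, by storing the empirical characteristic function at the lowest frequencies for $O(\log N)$ groups of observations.*

*(ii) A one-pass algorithm with $O(\log N)$ bits, whose updates do not commute, has risk $O\big((\log N/N)^{1/(1+2\beta)}\big)$.*

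**Proof.** See Appendix. ■

Commutativity thus has an exponential cost in memory in a one-parameter model. Part (ii) uses the familiar idea of successive localization, applied to i.i.d. streams by Guha and McGregor (2007), among others.

## 4. MINIMAX MEAN INTEGRATED SQUARED ERROR

For a class $\mathcal F$, let
$$R(N,B;\mathcal F)=\inf\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2,$$
where the infimum is over all commutative summaries of size $B$ and all estimators.

### 4.1. Solid Classes

**Assumption 3.** The functions $1,\psi_1,\dots,\psi_D$ are orthonormal, and $\sum_k\psi_k^2\le C_0N$. The set $\Theta\subset\mathbb R^D$ is solid: if $\theta\in\Theta$ and $|\theta'_k|\le|\theta_k|$ for all $k$, then $\theta'\in\Theta$. The class $\mathcal F_\Theta=\{1+\sum_k\theta_k\psi_k:\theta\in\Theta\}$ satisfies Assumption 1.

This covers the first $O(N)$ orthonormal spline wavelets. The set $\Theta$ need not be convex or invariant under permutations. Let $t_K(\theta)$ be the sum of the $\theta_k^2$ after the $K$ largest are removed, and put
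$$\Psi(N,K)=\inf_{\substack{\eta\in[0,1]^D\\ \sum\eta_k\le K}}\ \sup_{\theta\in\Theta}\sum_k\min\Big(\theta_k^2,\frac1{N\eta_k}\Big)+\sup_{\theta\in\Theta}t_K(\theta).\tag{5}$$
The first term is the ideal risk of Donoho and Johnstone (1994), with precisions $N\eta_k$ that must be allocated before $\theta$ is chosen.

**THEOREM 4.1.** *Under Assumption 3, for $B\ge1$ and integers $1\le K\le N$,*
$$R(N,B;\mathcal F_\Theta)\gtrsim\Psi(N,\lceil CB\log N\rceil),\qquad R(N,CK\log^3N;\mathcal F_\Theta)\lesssim\Psi(N,K)\log^2N.$$
*The constants depend only on $c$ and $C_0$.*

**Proof.** See Appendix. ■

### 4.2. Smooth Densities with One Jump

Fix $s>0$ and $R_0\ge2$. Let $\mathcal J_s$ consist of the densities $1/2\le f\le2$ on $[0,1]$ whose $C^s$ norms on $[0,\tau)$ and $[\tau,1]$ are at most $R_0$, for some $\tau$.

**THEOREM 4.2.** *For $\log^3N\le B\le N$,*
$$R(N,B;\mathcal J_s)\approx N^{-2s/(2s+1)}+B^{-2s}+(NB)^{-1/2}.\tag{6}$$

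**Proof.** See Appendix. ■

The upper bound uses the bi-orthogonal estimator on a coarse grid, together with random combinations of spline coefficients on a fine grid.

For $s>1$, greater smoothness increases the size needed for the full-sample rate. With cubic splines and $s=4$, about $N^{1/9}$ coefficients suffice when there is no jump. With one jump, every commutative summary needs about $N^{7/9}$ bits.

### 4.3. Ridge Densities

Let $d\ge2$ and $\mathcal X=[-1/2,1/2]^d$. Let $\mathcal R_{s,d}$ consist of the densities $f(x)=g(\nu\cdot x)$, where $|\nu|=1$, $1/2\le g\le2$, and $g$ has $C^s(\mathbb R)$ norm at most $R_0$. Both $\nu$ and $g$ are unknown. This is the one-term model of projection pursuit density estimation (Friedman, Stuetzle, and Schroeder, 1984).

**THEOREM 4.3.** *For $\log^3N\le B\le N$,*
$$R(N,B;\mathcal R_{s,d})\approx N^{-\frac{2s}{2s+1}}+B^{-2s}+\min\Big\{(NB)^{-\frac{2s}{2s+d+1}},\ B^{-\frac{2s}{2s+1}}\Big\}.\tag{7}$$

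**Proof.** See Appendix. ■

The two entries of the minimum correspond to the two parts of a design. The first comes from combinations of tensor spline coefficients, and the second from a subsample. Although the full-sample rate does not depend on $d$, attaining it requires as much space as the whole tensor array or the whole sample, whichever is smaller.

## 5. CONCLUSIONS AND FUTURE RESEARCH

For bounded densities with a positive lower bound, the ability of a commutative summary to separate densities is limited by one quadratic form, fixed before the data are seen. Structure at an unknown position or in an unknown direction can therefore be expensive to retain, even when it is cheap to describe. In the problems studied here, no choice of generator, dual or estimator removes this cost.

Several questions remain. We have not determined the logarithmic factors, and some of our estimators use exhaustive search. Theorem 2.2 compares pairs of densities, and we do not prove a comparison for all decision problems in Le Cam's sense. It would also be useful to know the risk when the knots may be revised a fixed number of times.

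## APPENDIX: Proofs

The first lemma collects standard tools. Part (ii) is Rudelson's (1999) inequality, and part (iv) is estimation by tests as in Birgé (1983).

**LEMMA A.1.**

*(i) If $\epsilon_i$ are independent uniform signs and $T$ takes at most $2^B$ values, then $\sum_i\mathbb E[\mathbb E(\epsilon_i|T)^2]\le2B\log2$.*

*(ii) If $Y_1,\dots,Y_n$ are i.i.d. from $\mu$ and $G_{ij}=\mathbb E_h[h(Y_i)h(Y_j)]$, then $\mathbb E\|G\|_{\rm op}\le2n\lambda(h)+8\kappa(h)\log2n$.*

*(iii) If a statistic has variances at most $v$ under $P$ and $Q$, and its two means differ by $\Delta>0$, then $\mathrm{TV}(P,Q)\ge\Delta^2/(8v+2\Delta^2)$.*

*(iv) Let $\mathcal F$ be finite, with $\mathrm{TV}(Q_f,Q_g)\ge c_1$ whenever $\rho(f,g)>\varepsilon$. Then $C\log(N|\mathcal F|)$ independent draws from $Q_f$ give an estimator with $\mathbb P\{\rho(\hat f,f)>\varepsilon\}\le1/N$.*

**Proof.** (i) Pinsker's inequality gives $\mathbb E[\mathbb E(\epsilon_i|T)^2]\le2I(\epsilon_i;T)$. By independence, these mutual informations sum to at most $I(\epsilon;T)\le B\log2$.

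(ii) Regard $z_i=h(Y_i)$ as a vector in the $L^2$ space of the law of $h$. Its squared norm is at most $\kappa$, and $\|\mathbb E\,z_i\otimes z_i\|_{\rm op}=\lambda$. Put
$$a=\mathbb E\|G\|_{\rm op}=\mathbb E\Big\|\sum_i z_i\otimes z_i\Big\|_{\rm op}.$$
For symmetric $n\times n$ matrices $M_i$, Tropp (2015, Theorem 4.1.1) gives
$$\mathbb E\Big\|\sum\epsilon_iM_i\Big\|_{\rm op}\le\Big(2\log(2n)\Big\|\sum M_i^2\Big\|_{\rm op}\Big)^{1/2}.$$
Symmetrize and apply this in the span of the $z_i$. The result is
$$a\le n\lambda+2\sqrt{2\kappa a\log2n}\le n\lambda+a/2+4\kappa\log2n.$$

(iii) Center the statistic at the midpoint of its means and write $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$. The Cauchy–Schwarz inequality gives $\Delta^2\le H^2(4v+\Delta^2)$.

(iv) By Hoeffding's inequality, each pair with $\rho>\varepsilon$ has a test with errors at most $1/(N|\mathcal F|)$. Select a member that wins all its tests, if there is one. With probability at least $1-1/N$ the true $f$ wins all its tests, and then no member farther than $\varepsilon$ from it does. ■

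**Proof of Theorem 2.1.** Let $S$ contain each index $n\le N$ independently with probability $c$. Let $Y_n$, $n\in S$, be i.i.d. from $\mu$. Let $T_S$ be the state obtained by applying only the updates $U_{n,Y_n}$, $n\in S$. Define $J$ by
$$\langle h,Jh\rangle=\frac1{4c^2}\,\mathbb E\bigg[\mathbb E\Big(\sum_{n\in S}\{h(Y_n)-\langle h,1\rangle\}\,\Big|\,\omega,S,T_S\Big)^2\bigg].\tag{A.1}$$
Jensen's inequality and $\mathbb E|S|=cN$ give $0\preceq J\preceq\frac N{4c}I$.

(i) Put $h=g-f$ and $f_u=f+uh$ for $0\le u\le1$. For small $t$, let $R_t$ be the law of $(\omega,S,T_S)$ when the $Y_n$ have density $1+th/c$. We split off a common component, as in the blanket decomposition of Balle, Bell, Gascón, and Nissim (2019):
$$f_{u+t}=c\,(1+th/c)+(1-c)\,r_u,\qquad r_u=\frac{f_u-c}{1-c}.$$
Here $r_u$ is a density. A sample from $f_{u+t}$ can be drawn by using the first component on $S$ and the second off $S$.

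By commutativity, we may apply the updates in $S$ first. The remaining updates then form a Markov kernel, depending on $u$ but not on $t$, that maps $R_t$ to $Q_{f_{u+t}}$. Consequently
$$H(Q_{f_{u+t}},Q_{f_u})\le H(R_t,R_0).$$
The right side does not depend on $u$. The triangle inequality therefore gives $H(Q_f,Q_g)\le kH(R_{1/k},R_0)$ for all large integers $k$.

Since $h$ is bounded,
$$\frac{dR_t}{dR_0}=\mathbb E\Big(\prod_{n\in S}\{1+th(Y_n)/c\}\,\Big|\,\omega,S,T_S\Big)=1+\frac tc\,\mathbb E\Big(\sum_{n\in S}h(Y_n)\,\Big|\,\omega,S,T_S\Big)+O(t^2),$$
with a uniform remainder for fixed $N$. As $\langle h,1\rangle=0$, we get $k^2H^2(R_{1/k},R_0)\to\langle h,Jh\rangle$. This proves (1).

(ii) Fix $(\omega,S)$. We use a paired sample, as in Steinke and Zakynthinou (2020). Let $Z=(Y_n^+,Y_n^-)_{n\in S}$ consist of independent draws from $\mu$. Let $\epsilon_n$ be independent signs, and put $Y_n=Y_n^{\epsilon_n}$.

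The unselected observations are independent of $T_S$. Hence the inner conditional expectation in (A.1) equals
$$\mathbb E\Big(\sum_n\epsilon_nd_n\,\Big|\,T_S\Big),\qquad d_n=h(Y_n^+)-h(Y_n^-).$$
Put $m_n=\mathbb E(\epsilon_n|T_S,Z)$, which does not involve $h$, and put $\Gamma_{nn'}=\mathbb E_h[d_nd_{n'}]$, which depends only on $Z$. Apply Jensen's inequality and then Lemma A.1(i) conditionally on $Z$. The second moment of the last conditional expectation, averaged over $h$, is at most
$$\mathbb E[m^\top\Gamma m]\le2B\log2\cdot\mathbb E\|\Gamma\|_{\rm op}.$$
We have $\|\Gamma\|_{\rm op}\le2\|G^+\|_{\rm op}+2\|G^-\|_{\rm op}$, where $G^\pm$ are the matrices of Lemma A.1(ii) for the two samples. Thus $\mathbb E\|\Gamma\|_{\rm op}\le8N\lambda+32\kappa\log2N$. Substitution in (A.1) gives (2). ■

**Proof of Theorem 2.2.** (i) Put $b=12c^{-2}B$. We first work in the space of step functions on a finite partition with cells of positive measure. Consider the compact convex set of pairs $(A',w')$ on this space with
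$$A'\succeq0,\quad\operatorname{tr}A'\le b,\qquad w'\ge0,\quad N\int w'\,d\mu\le b\log2N.$$
We identify $w'$ with its multiplication operator. Every positive semidefinite $\Sigma$ of trace one equals $\mathbb E\,h\otimes h$ for a random step function $h$. By (2),
$$\max_{A',w'}N\operatorname{tr}\{\Sigma(A'+w')\}=b\{N\lambda(h)+\kappa(h)\log2N\}\ge\operatorname{tr}(\Sigma J).$$
The minimax theorem supplies one pair for which $J\preceq N(A'+w')$ as forms on this space.

We next truncate this pair. Let $w=\min(w',1)$, $E=\{w'\le1\}$ and $A''=1_EA'1_E$. Let $A$ be $A''$ with its eigenvalues capped at one, and let $P$ project onto the eigenspaces of $A''$ with eigenvalues above one. Write $h=h_1+h_2+h_3$, where
$$h_1=h1_{E^c},\qquad h_2=Ph,\qquad h_3=(I-P)(h1_E).$$
Then $\|h_1\|^2\le\int wh^2$ and $\|h_2\|^2\le\langle h,Ah\rangle$. Since $h_3$ is supported on $E$,
$$\langle h_3,A'h_3\rangle\le\langle h,Ah\rangle,\qquad\int w'h_3^2\le2\int wh^2+2\|h_2\|^2.$$
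Use $J\preceq\frac N{4c}I$ for $h_1$ and $h_2$, and $J\preceq N(A'+w')$ for $h_3$. This gives
$$\langle h,Jh\rangle\le3\sum_{i=1}^3\langle h_i,Jh_i\rangle\le\Big(\frac3{4c}+9\Big)N\|h\|_{A,w}^2.\tag{A.2}$$

Finally, take increasing finite partitions that generate the $\sigma$-field, and extend each $A$ by zero. Along a subsequence, $A$ converges in the weak operator topology and $w$ converges weak-star in $L^\infty$. The limit is a design of the stated size, by Fatou's lemma for the trace. Inequality (A.2) passes to the limit for step functions on these partitions, and then to $L^2(\mu)$ by continuity. Together with (1), this proves (3).

(ii) Put $j_0=\lceil\log_2M\rceil$. Decompose $L^2(\mu)$ into the spectral subspaces of $A$ for the intervals $(2^{-j-1},2^{-j}]$, $0\le j<j_0$, and $[0,2^{-j_0}]$. If the $j$th subspace has dimension $D_j$, choose in it a uniformly random subspace of dimension $\lceil2^{-j}D_j\rceil$. The sum $V$ of the chosen subspaces has dimension at most $2K+j_0+1$.

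For $h=f-g$, let $\xi=\|P_Vh\|^2$. Then $\mathbb E\xi\ge\langle h,Ah\rangle$. The second moment of the beta distribution and Minkowski's inequality give $\mathbb E\xi^2\le3(\mathbb E\xi)^2$. By the Paley–Zygmund inequality, $\xi\ge\langle h,Ah\rangle/2$ with probability at least $1/12$.

The summary has two parts.

- It stores the sums of an orthonormal basis of $V$. Each summand is rounded to a neighboring integer, independently and without bias. The basis functions are bounded by $\sqrt M$.
- It keeps each $X_n$ with probability $w(X_n)$ and stores the resulting multiset. If more than $C'K$ points are kept, this part enters an absorbing state.

The updates commute, and the size is $O(K\log^2(MN))$.

Suppose that $N\langle h,Ah\rangle\ge1/2$. Given $V$, the stored sum in the direction $P_Vh$ has $\Delta^2=N^2\xi$ and variance at most $N(1/c+1/4)$. With probability at least $1/12$ we have $\Delta^2\ge N/4$, and Lemma A.1(iii) gives the claim.

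Otherwise $N\int wh^2\ge1/2$. The sum of $h$ over the untruncated subsample has $\Delta=N\int wh^2$ and variance at most $\Delta/c$. The two laws of that subsample therefore have total variation at least some $c_2>0$. By Markov's inequality, truncation reduces this by at most $2/(cC')$, which is less than $c_2/2$ for large $C'$. ■

**Proof of Corollary 2.3.** The design in (3) has size at most $CB\log N$ for $N'=\lceil40N/c\rceil$ observations. Hence some pair has $\rho(f,g)\ge\Omega(N',CB\log N)$ and $N'\|f-g\|_{A,w}^2<1$. By (3), $\mathrm{TV}(Q_f,Q_g)\le1/2$. An estimator with error below $\rho(f,g)/2$ with probability $4/5$ under both densities would force $\mathrm{TV}\ge3/5$. This proves the first bound.

For the second, apply Theorem 2.2(ii) with an optimal design and independent seeds to $\lceil CL\rceil$ groups of $N$ observations. Then use Lemma A.1(iv). ■

**Proof of Theorem 3.1.** For $h=f_{\tau+\delta}-f_\tau$ and $0<\delta\le1/2$, we have $|\widehat h(k)|=2|\widehat{f_0}(k)\sin\pi k\delta|$. For integers $K\ge1$, Assumption 2 therefore gives
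$$|\widehat h(k)|^2\lesssim\delta^2|k|^{-2\beta},\qquad\|h\|^2\asymp\delta^{1+2\beta},\qquad\sum_{1\le|k|\le K}|\widehat h(k)|^2\gtrsim\min(\delta^2K^{1-2\beta},\delta^{1+2\beta}).\tag{A.3}$$

*Lower bound in (i).* Take the design of Theorem 2.2(i), of size $K\asymp B\log N$. Let $a_k\in[0,1]$ be the diagonal entries of $A$ in the Fourier basis, so that $\sum a_k\le K$. Averaging over uniform $\tau$ gives
$$N\,\mathbb E\|h\|_{A,w}^2\le N\sum_{k\ne0}a_k|\widehat h(k)|^2+K\|h\|^2\lesssim N\delta^2K^{1-2\beta}+K\delta^{1+2\beta}.$$
By (3), some $\tau$ has $\mathrm{TV}(Q_{f_\tau},Q_{f_{\tau+\delta}})\le1/2$ when
$$\delta=c_1\min\{(NK^{1-2\beta})^{-1/2},\,K^{-1}\}\tag{A.4}$$
and $c_1$ is small. The risk is then at least $\delta/8$.

If $B\le N^{1/(1+2\beta)}$, then $\delta\approx(NB^{1-2\beta})^{-1/2}$, which is the larger term in (4). For larger $B$, use $\delta=c_1N^{-1/(1+2\beta)}$ and $H^2\le N\|h\|^2/(4c)$.

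*Upper bound in (i).* Split the indices into $C\log N$ groups of size $n\asymp N/\log N$. For each group store the trigonometric sums up to frequency $K\asymp B/\log^2N$.

Consider two parameters at distance greater than
$$\varepsilon=C\{(nK^{1-2\beta})^{-1/2}+n^{-1/(1+2\beta)}\}.$$
By (A.3), the projection of the difference of their densities onto these frequencies has squared norm at least $1/n$. Lemma A.1(iii), applied to the sum in that direction, bounds the total variation for one group below by a constant.

Apply Lemma A.1(iv) to a grid of mesh $N^{-3}$. Moving $\tau$ to the nearest grid point changes the law of the sample by $O(1/N)$ in total variation, by (A.3). The risk is therefore $O(\varepsilon)$.

(ii) Suppose that $\tau$ is known to lie in an arc of radius $r$, initially $1/2$. Cover the arc by a grid of mesh $\gamma r$, where $\gamma$ is a small dyadic constant. Using $n_r=\lceil Cr^{-1-2\beta}\log N\rceil$ new observations, compute $\sum f_a(X_n)$ for each grid point $a$. Take a maximizer as the center of an arc of radius $r/2$.

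Let $a_0$ be the grid point nearest to $\tau$, and let $a$ be a grid point with $\rho(a,\tau)>r/2$. All translates have the same norm, so (A.3) gives, for small $\gamma$,
$$\mathbb E(f_{a_0}-f_a)(X_1)=\tfrac12\big(\|f_a-f_\tau\|^2-\|f_{a_0}-f_\tau\|^2\big)\gtrsim r^{1+2\beta}.$$
The summand is bounded and has variance $O(r^{1+2\beta})$. By Bernstein's inequality, the stage fails with probability at most $N^{-2}$. Rounding summands to multiples of $N^{-2}$ is harmless, since $r^{1+2\beta}\ge1/N$ in every completed stage.

The $n_r$ grow geometrically, so the sample is exhausted when $r\asymp(\log N/N)^{1/(1+2\beta)}$. The algorithm stores a center, a radius, a clock and $O(1)$ counters, which take $O(\log N)$ bits. ■

The upper bounds of Section 4 use the next lemma.

**LEMMA A.2.** *Fix $a\ge1$. Let $V\subset L^2(\mu)$ have dimension $D$ and an orthonormal basis $\Phi$ with $|\Phi(x)|\le N^a$. Let $\mathcal G\subset V$ be finite, and let $f$ and the members of $\mathcal G$ be bounded by $a$. Suppose that $m\ge\max(\log|\mathcal G|,\log N)$ and $64m\le K\le N^a$. Then a commutative summary of size $O(K\log N)$ admits an estimator $\hat g$ with*
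$$\mathbb E\|\hat g-P_Vf\|^2\lesssim\min_{g\in\mathcal G}\|g-P_Vf\|^2+\frac mN+\frac{mD}{NK}.\tag{A.5}$$

**Proof.** Identify $V$ with $\mathbb R^D$. Put $\theta=P_Vf$ and $z=N^{-1}\sum_n\Phi(X_n)-\theta$, so that $\mathbb E|z|^2\le aD/N$. Let $\Pi$ be a $K\times D$ matrix of independent uniform signs divided by $\sqrt K$. Storing the sums of $\Pi\Phi(X_n)$ gives $y=\Pi(\theta+z)+e$, with rounding error $|e|\le1/N$.

Let $\hat g$ minimize $|\Pi g-y|$ over $\mathcal G$, and let $g_0$ minimize $|g-\theta|$. Then
$$|\Pi(\hat g-\theta)|^2\le|\Pi(g_0-\theta)|^2+2\,\Pi(\hat g-g_0)\cdot(\Pi z+e).$$
For fixed $u,u'$ and $\varepsilon\le1/2$, the bound of Achlioptas (2003) and polarization give
$$\mathbb P\{|\Pi u\cdot\Pi u'-u\cdot u'|>\varepsilon|u||u'|\}\le4e^{-K\varepsilon^2/8}.$$
Take $\varepsilon^2=16m/K$. Conditionally on $z$, apply this to the pairs $(g-\theta,g-\theta)$, $(g-g_0,g-g_0)$ and $(g-g_0,z)$, for all $g\in\mathcal G$. Bernstein's inequality also gives
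$$(g-g_0)\cdot z\lesssim|g-g_0|\sqrt{m/N}+m/N$$
for all $g\in\mathcal G$, except with probability $e^{-m}$. Thus, outside an event of probability $O(1/N)$,
$$|\hat g-\theta|^2\lesssim|g_0-\theta|^2+|\hat g-g_0|\big(\sqrt{m/N}+\varepsilon|z|\big)+m/N.$$
Since $|\hat g-g_0|\le2|\hat g-\theta|$, this implies $|\hat g-\theta|^2\lesssim|g_0-\theta|^2+m/N+\varepsilon^2|z|^2$. The loss is bounded on the exceptional event, and (A.5) follows. ■

**Proof of Theorem 4.1.** *Lower bound.* Take the design of Theorem 2.2(i), and put $\eta_k=\|\psi_k\|^2_{A,w}/2\le1$. Assumption 3 gives $\sum\eta_k\le CB\log N$.

Fix $\theta\in\Theta$, and give independent uniform signs to the coefficients $u_k=c_1\min\{|\theta_k|,(N\eta_k)^{-1/2}\}$. For small $c_1$, (3) shows that changing one sign changes the law of the summary by at most $1/2$ in total variation. Each sign is then misjudged with probability at least $1/4$. The Bayes risk is at least $\sum u_k^2/4$, which gives the first term of (5).

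Next give independent signs $\epsilon_k$ to the $|\theta_k|$ themselves, and put $m_k=\mathbb E(\epsilon_k|\omega,T)$. By Lemma A.1(i), at most $3B$ indices have $\mathbb Em_k^2>1/2$. The Bayes risk $\sum\theta_k^2(1-\mathbb Em_k^2)$ is therefore at least $t_{\lceil3B\rceil}(\theta)/2$.

*Upper bound.* Fix an allocation $\eta$, and let $\Psi_1,\Psi_2$ be the two suprema in (5). For $0\le j\le\log_2N$, put
$$S_j=\{k:2^{-j-1}<\eta_k\le2^{-j}\},\qquad v_j=2^j/N,$$
so that $|S_j|\le2^{j+1}K$. The remaining coordinates have $\eta_k\le1/N$. Estimating them by zero costs $O(\Psi_1)$, because $\theta_k^2\le1/c$.

In $S_j$, at most $\Psi_1/v_j$ coordinates have $\theta_k^2\ge v_j$, and the others have total energy at most $\Psi_1$. Keeping the $k_j=\min(K,\lfloor\Psi_1/v_j\rfloor)$ largest therefore leaves energy at most $\Psi_1+\Psi_2$.

If $k_j=0$, estimate the block by zero. Otherwise, let $\mathcal G$ consist of the $k_j$-sparse vectors of $\Theta$ supported in $S_j$ with entries in $N^{-2}\mathbb Z$. By solidity, deleting coordinates and rounding toward zero stay within $\Theta$. The corresponding functions are uniformly bounded by Assumption 3.

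Apply Lemma A.2 with $m\asymp k_j\log N$ and $CK\log N$ rows. The error for the block is
$$O(\Psi_1+\Psi_2+k_jv_j\log N)=O\big((\Psi_1+\Psi_2)\log N\big).$$
Sum over the $O(\log N)$ blocks and take the infimum over $\eta$. ■

Both $\mathcal J_s$ and $\mathcal R_{s,d}$ contain a small univariate $C^s$ ball of densities around the constant one. This gives the classical lower bound $N^{-2s/(2s+1)}$. By the Varshamov–Gilbert construction (Tsybakov, 2009), the ball also contains at least $2^{B+1}$ densities at mutual distance $\gtrsim B^{-s}$. For a fixed seed, an estimator takes at most $2^B$ values, so at least half of these densities are at distance $\gtrsim B^{-s}$ from all its values. This gives the lower bound $B^{-2s}$. It remains to prove the last lower bounds in (6) and (7), and the upper bounds.

**Proof of Theorem 4.2.** The translates of the sawtooth belong to $\mathcal J_s$. With $\beta=0$, the pair in (A.4) has total variation at most $1/2$ and squared $L^2$ distance of order $\delta\approx(NB)^{-1/2}$. This completes the lower bound.

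For the upper bound, write $f=u+q$, where
$$q(x)=1_{\{x\ge\tau\}}\sum_{i<s}a_i(x-\tau)^i$$
carries the jumps of $f$ and its derivatives. The $a_i$ are bounded, and $u$ lies in a fixed $C^s$ ball. Such functions $q$ have an $N^{-1}$-net in $L^2$ of cardinality polynomial in $N$.

Take $K\asymp B/\log N$, and dyadic integers $D_0\le D$ with
$$D_0\asymp\min(K,N^{1/(2s+1)}),\qquad D\asymp\sqrt{NK}.$$
Store the coefficients of $\bar f_{D_0}$, for which $\mathbb E\|\bar f_{D_0}-P_{D_0}f\|^2\lesssim D_0/N$.

Apply Lemma A.2 to $V=V_D\ominus V_{D_0}$, with $\mathcal G$ the projection of the net and $m\asymp\log N$. The members of $\mathcal G$ are uniformly bounded because the spline projectors are. The approximation term in (A.5) is $O(D_0^{-2s}+N^{-2})$.

Finally, a local quasi-interpolant reproduces $q$ outside $O(1)$ cells, so $\|f-P_Df\|^2\lesssim D^{-2s}+D^{-1}$. Hence $\bar f_{D_0}+\hat g$ has risk at most a constant times
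$$D_0^{-2s}+\frac{D_0}N+\frac1D+\Big(\frac1N+\frac D{NK}\Big)\log N,$$
which gives (6). ■

**Proof of Theorem 4.3.** *Lower bound.* Let $b$ be the $d$th derivative of a nonzero smooth function supported in $(0,1)$. Its Fourier transform satisfies $|\widehat b(y)|^2\lesssim|y|^{d-1}$.

Let $W\ge12$, $n=\lfloor W/4\rfloor$ and $a=a_0W^{-s}$. Draw $\nu$ uniformly on the sphere and $\xi$ uniformly on $[0,1]$. For $0\le k<n$ and $\epsilon\in\{\pm1\}^n$, put
$$b_k(x)=a\,b(W\nu\cdot x-k-\xi),\qquad h_k=b_k-\langle b_k,1\rangle,\qquad f_\epsilon=1+\sum_k\epsilon_kh_k.$$
For small $a_0$, every $f_\epsilon$ belongs to $\mathcal R_{s,d}$.

The $b_k$ have disjoint supports in $\{0\le\nu\cdot x\le1/3\}$, a set of measure at most $1/2$. The cube contains a ball of radius $1/2$, so the density of $\nu\cdot x$ under $\mu$ is bounded below on $[0,1/3]$. Hence, for real $z_k$,
$$\Big\|\sum z_kh_k\Big\|^2\ge\frac12\Big\|\sum z_kb_k\Big\|^2\gtrsim\frac{a^2|z|^2}W.$$
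Reveal $(\nu,\xi)$ and project $\hat f-1$ onto the span of the $h_k$. Testing each sign separately shows that the Bayes risk is at least
$$c_1a^2\big\{1-\mathbb E\,\mathrm{TV}(Q_{f_\epsilon},Q_{f_{\epsilon'}})\big\},\tag{A.6}$$
where $\epsilon$ is uniform and $\epsilon'$ differs from it in one uniformly chosen coordinate $k$.

We bound $\kappa$ and $\lambda$ for $h=f_\epsilon-f_{\epsilon'}=\pm2h_k$. The offset $t=(k+\xi)/W$ has density at most $8$, so $\kappa(h)\lesssim a^2/W$. For $\lambda(h)$ it suffices to take $v$ of mean zero, and then $\langle h_k,v\rangle=\langle b_k,v\rangle$. Extend $v$ by zero to $\mathbb R^d$. Plancherel's identity in $t$, followed by polar coordinates, gives
$$\mathbb E\langle b_k,v\rangle^2\lesssim\frac{a^2}{W^2}\,\mathbb E_\nu\!\int|\widehat v(y\nu)|^2\,|\widehat b(y/W)|^2dy\lesssim\frac{a^2}{W^{d+1}}\,\mathbb E_\nu\!\int|\widehat v(y\nu)|^2|y|^{d-1}dy\lesssim\frac{a^2\|v\|^2}{W^{d+1}}.$$
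By Theorem 2.1,
$$\mathbb E\,H^2(Q_{f_\epsilon},Q_{f_{\epsilon'}})\lesssim NB\,W^{-2s-d-1}+B\,W^{-2s-1}\log N.$$
This is at most $1/4$ for $W=C\max\{(NB)^{1/(2s+d+1)},(B\log N)^{1/(2s+1)}\}$. Then (A.6) is of order $W^{-2s}$, as required.

*Upper bound.* For integers $1\le W\le N$, the class has a uniform $W^{-s}$-net of logarithmic cardinality $m\asymp W+\log N$ or less. To obtain it, combine a net for the univariate Hölder ball with a polynomially fine net of directions.

Let $V$ be the tensor spline space with $W$ cells in each direction, so that $\dim V\asymp W^d$. Apply Lemma A.2 to the projection of the net, with $K\asymp B/\log N$ and $W\le c_1K$. The risk is at most a constant times
$$W^{-2s}+(W+\log N)\Big(\frac1N+\frac{W^d}{NK}\Big).$$
The choice $W\asymp\min\{c_1K,\,N^{1/(2s+1)},\,(NK)^{1/(2s+d+1)}\}$ gives (7) with the first entry of the minimum.

For the second entry, store the first $K\asymp B/\log N$ observations in separate slots, rounded to a polynomially fine grid. These updates commute. Since $f$ is Hölder continuous, redrawing each point uniformly in its grid cell produces a sample within $1/N$ in total variation of $K$ draws $X'_n$ from $f$.

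Minimize $\|g\|^2-2K^{-1}\sum_ng(X_n')$ over the net. Bernstein's inequality, as in Lemma A.2, gives risk $O(W^{-2s}+m/K)$. Taking $W\asymp K^{1/(2s+1)}$ gives $B^{-2s/(2s+1)}$ up to logarithms. The better of the two summaries attains (7). ■
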